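# Uniform-in-Time Approximation of Nonexpansive Iterations on Compact Subsets of $\mathbb R^d$ from Finitely Many Values

Claude

*Autonomous unpublished manuscript*

We consider a nonexpansive self-mapping $T$ of a compact set of diameter at most one in the Euclidean space $\mathbb R^d$. Using a viscosity method for measures, cubature, and a length estimate, we find a set of at most $c_d\varepsilon^{-14d}$ points, depending on $T$, such that every nonexpansive self-mapping that agrees with $T$ there has all its iterates within $\varepsilon$ of those of $T$. The bound depends neither on $T$ nor on the number of iterations, and its exponent cannot be lowered below $d$. We extend the result to semigroups generated by maximal monotone operators with a common bounded domain closure. We also extend it to the hybrid steepest descent viscosity method for triple hierarchical variational inequalities, under a bound on the ratio of its two parameters which cannot be dropped.

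## 1. Introduction and Formulations

Let $\mathbb R^d$ carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $C\subset\mathbb R^d$ be nonempty, compact, and convex, with metric projection $P_C$, and let $T,V:C\to C$ be nonexpansive. The hierarchical variational inequality problem asks for $x^*\in\mathrm{Fix}(T)$ with

$$\langle (I-V)x^*,\,x-x^*\rangle\ge0,\quad\forall x\in\mathrm{Fix}(T).\tag{1.1}$$

Write $S$ for its solution set. Let $F:C\to\mathbb R^d$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $f:C\to\mathbb R^d$ be $L$-Lipschitzian. Fix $0<\mu<2\eta/\kappa^2$ and $\gamma\ge0$ with $\gamma L<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. The triple hierarchical problem (in short, THVIP) asks for $x^*\in S$ with

$$\langle(\mu F-\gamma f)x^*,\,x-x^*\rangle\ge0,\quad\forall x\in S.\tag{1.2}$$

Ceng, Ansari, and Wen [1], building on [2–5], treated (1.2) in Hilbert space through the mappings which define the iteration

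$$x_{n+1}=P_C\big[s_n\gamma f(x_n)+(I-s_n\mu F)\big(t_nVx_n+(1-t_n)Tx_n\big)\big].\tag{1.3}$$

For constant parameters $s,t\in(0,1)$, this iteration converges to a point $x_{s,t}$. It is shown in [1] that $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ solves the THVIP if the sets $\mathrm{Fix}(tV+(1-t)T)$ are nonempty and

$$\emptyset\ne S\subset\liminf_{t\to0}\mathrm{Fix}\big(tV+(1-t)T\big).\tag{A}$$

When $t=o(s)$, the net solves the variational inequality over $\mathrm{Fix}(T)$ instead. Joint convergence fails in general [6].

Assumptions such as (A) are made because an arbitrarily small change of a nonexpansive mapping can have a large effect in the long run. The classical approximation theorems for nonlinear semigroups [7] concern bounded time intervals. Baillon, Combettes, and Cominetti [8] reached infinite time under a stability condition of the same kind as (A), and the conclusion can fail without such a condition [9]. Fixed points cannot in general be computed from approximate data either [10].

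It is therefore natural to ask how much information about $T$ determines its long-run behavior. Let $K\subset\mathbb R^d$ be compact with $\operatorname{diam}K\le1$, and let $T:K\to K$ be nonexpansive. We consider the following finite determination problem (in short, FDP): given $\varepsilon\in(0,1)$, find a finite set $\Sigma\subset K$ such that, for every nonexpansive $T':K\to K$,

$$T'=T\ \text{ on }\Sigma\quad\Longrightarrow\quad\|T'^{\,n}x-T^nx\|\le\varepsilon,\quad\forall x\in K,\ \forall n\ge0.\tag{1.4}$$

The first $n$ points of one orbit are determined by $n$ values of $T$, and performance estimation methods start from this fact [11]. If $\Sigma$ is a $\delta$-net, then $\|T'^{\,n}x-T^nx\|\le2n\delta$, so about $(n/\varepsilon)^d$ values control the first $n$ iterates everywhere. Both counts tend to infinity with $n$. The next example shows that density of $\Sigma$ is not enough.

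*Example 1.1.* Let $K$ be a disc of diameter one and let $\Sigma\subset K$ be any finite set. Choose a chord $D$ of length greater than $1/2$ which misses $\Sigma$, and put $T=P_D$. By compactness, there is $\theta>0$ with $\|Tz-x\|+\theta\le\|z-x\|$ for $z\in\Sigma$ and $x\in D$. Let $T'=T$ on $\Sigma$, and let $T'$ shift $D$ by $\theta$ towards one endpoint, stopping there. This mapping is nonexpansive on $\Sigma\cup D$, so it extends to a nonexpansive self-mapping of $K$ (Lemma 2.1). Now $T$ fixes $D$ pointwise, while the iterates of $T'$ carry one endpoint of $D$ to the other.

In this paper, we prove that the FDP always has a solution with at most $c_d\varepsilon^{-14d}$ points, where $c_d$ depends only on $d$. The points are adapted to $T$, but the bound on their number is not. No contraction, error bound, smoothness, or convergence of the iterates is assumed. To our knowledge, even the existence of a finite $\Sigma$ for every $T$ is new.

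We then treat monotone flows on compact convex sets. In particular, every convex subgradient flow on such a set stays close, for all time, to the flow of a maximum of boundedly many affine functions. Finally, we show that one finite sample of $T$ controls all runs of (1.3) with given bounds on the upper-level data and on $t_n/s_n$, and that the bound on $t_n/s_n$ cannot be omitted.

## 2. Preliminaries

Throughout, $K\subset\mathbb R^d$ is nonempty and compact, $\operatorname{diam}K\le1$, and $T:K\to K$ is nonexpansive. We put $K_n=T^n(K)$ and $K_\infty=\bigcap_nK_n$. The sets $K_n$ are compact and decrease with $n$. The symbol $c_d$ denotes constants depending only on $d$, and $\pi(p)$ denotes the integral of a function $p$ against a measure $\pi$. We often use

$$\big|\,\|u-w\|^2-\|v-w\|^2\big|\le2\|u-v\|,\quad\forall u,v,w\in K.\tag{2.1}$$

Given an integer $r\ge1$, put

$$\rho=1/r,\qquad N=(5r)^d.\tag{2.2}$$

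Let $Z$ be a maximal subset of $K$, or of a given dense subset of $K$, whose mutual distances exceed $\rho/2$. Comparison of volumes gives $|Z|\le N$, and every point of $K$ is within $\rho/2$ of $Z$. Thus $K$ splits into at most $N$ cells of diameter at most $\rho$. We denote by $\lambda$ the uniform probability measure on $Z$.

The first four lemmas are known.

**Lemma 2.1** (see [12]). *A nonexpansive mapping from a subset of $\mathbb R^d$ into a closed convex set $C\subset\mathbb R^d$ extends to a nonexpansive mapping from $\mathbb R^d$ into $C$.*

**Lemma 2.2** (see [4] and [1, Lemma 2.6]). *With $F,\mu,\tau$ as in Section 1, we have $\tau\in(0,1]$, and $I-s\mu F$ is $(1-s\tau)$-Lipschitzian on $C$ for $s\in[0,1]$.*

**Lemma 2.3** (see [13, Chapter III]). *A maximal monotone operator $B$ on $\mathbb R^d$ has a closed graph and generates a semigroup $(U_B(\sigma))_{\sigma\ge0}$ of nonexpansive self-mappings of $\overline{\operatorname{dom}B}$. If $z^*\in Bz$, then $z(\sigma)=U_B(\sigma)z$ is $\|z^*\|$-Lipschitzian, and $-\dot z(\sigma)\in Bz(\sigma)$ for almost every $\sigma$.*

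**Lemma 2.4** (Carathéodory–Tchakaloff; cf. [14]). *Let $\pi$ be a Borel probability measure on a compact metric space, and let $\psi_1,\dots,\psi_m$ be continuous real functions on it. There is a probability measure $\nu$, supported on at most $m+1$ points, with $\nu(\psi_i)=\pi(\psi_i)$ for all $i$.*

We call an integer $p\ge1$ a *return time* of $w\in K$ if $\|T^pw-w\|\le\rho$.

**Lemma 2.5.** *Let $n,l\ge1$ be integers.*

(a) *Any $l$ points of $K_{N^ln}$ have a common return time in $[n,N^ln]$.*

(b) *A return time of $w$ is a return time of every point in the closure of the orbit of $w$.*

(c) *If $p<p'$ are return times of $w$, then $\|T^{p'-p}w-w\|\le2\rho$.*

*Proof.* Write the points in (a) as $T^{N^ln}u_i$. There are integers $0\le a<b\le N^l$ such that, for every $i$, the points $T^{an}u_i$ and $T^{bn}u_i$ lie in the same cell. Applying $T^{(N^l-a)n}$ shows that $(b-a)n$ is a common return time. Part (b) follows from nonexpansiveness. For (c), the point $T^{p'}w=T^{p'-p}T^pw$ is within $\rho$ of both $T^{p'-p}w$ and $w$. □

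The next lemma is a version, with errors, of the length bound for self-contracted curves. The mean-width argument is due to Manselli and Pucci [15]; see also [16].

**Lemma 2.6.** *There is $\Lambda=\Lambda(d)\ge1$ with the following property. Let $\omega>0$, and let $z_0,\dots,z_l\in K$ satisfy*

$$\|z_j-z_k\|^2\le\|z_i-z_k\|^2+\omega,\quad\forall\, i<j<k.\tag{2.3}$$

*Then the sum of those lengths $\|z_{i+1}-z_i\|$ which exceed $\Lambda\sqrt\omega$ is at most $\Lambda$.*

*Proof.* Fix $i$ with $\Delta:=\|z_{i+1}-z_i\|\ge4\sqrt{(d+1)\omega}$, and put $v_j=z_j-z_i$ for $j>i$. By (2.3),

$$2\langle v_j,v_k\rangle\ge\|v_j\|^2-\omega,\quad i<j\le k.$$

Taking $j=i+1$ gives $\|v_k\|\ge\Delta/4$. Hence the unit vectors $v_j/\|v_j\|$ have mutual inner products at least $-c^2$, where $c^2=1/(2d+2)$.

Every point of their convex hull is a convex combination of at most $d+1$ of them, so its squared norm is at least $1/(d+1)-c^2=c^2$. Normalizing the point of least norm, we get a unit vector $\xi$ with $\langle\xi,v_j\rangle\ge c\|v_j\|$ for all $j>i$. Therefore $\langle\zeta,v_j\rangle\ge c\Delta/8$ for every unit vector $\zeta$ with $\|\zeta-\xi\|\le c/2$. These vectors form a cap whose normalized measure $c'>0$ depends only on $d$.

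For every unit vector $\zeta$, the quantity $\min_{j\ge i}\langle\zeta,z_j\rangle$ is nondecreasing in $i$, with total increase at most one. At a step of the above kind, its average over the sphere increases by at least $cc'\Delta/8$. We may thus take $\Lambda=\max\{4\sqrt{d+1},\,8/(cc')\}$. □

## 3. Sampling Methods and Approximation Results

Let $\Sigma\subset K$. We call a sequence $\{y_k\}_{k\ge0}\subset K$ *$\Sigma$-compatible* if

$$\|y_{k+1}-Tz\|\le\|y_k-z\|,\quad\forall z\in\Sigma,\ \forall k\ge0.\tag{3.1}$$

Every orbit of a nonexpansive self-mapping of $K$ that agrees with $T$ on $\Sigma$ is $\Sigma$-compatible.

We first control one time scale by a bounded number of points. We then show that only boundedly many time scales need to be controlled.

Fix $r,\rho,N$ as in (2.2) and an integer $M\ge2$. For an integer $h\ge1$, we call $\{y_k\}\subset K$ *$h$-regular* if the following hold for all integers $k,m,n\ge0$.

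(R1) If $m\le h$, $w\in K_n$, and $h+1\le M^2(n+1)$, then

$$\|y_{k+m}-T^mw\|^2\le\|y_k-w\|^2+12\rho.\tag{3.2}$$

(R2) If $k\ge h\ge30N^2n$, then $\operatorname{dist}(y_k,K_n)\le3\rho$.

We call the sequence *$\infty$-regular* if (3.2) holds for all $k,m\ge0$ and all $w\in K_\infty$.

**Proposition 3.1.** *Let $q=\lceil2+\log(NM^2)\rceil$. For every $h\in\{1,2,\dots,\infty\}$, there is a set $\Sigma_h\subset K$ of at most $2(4qr^2+1)^d+1$ points such that every $\Sigma_h$-compatible sequence is $h$-regular.*

*Proof.* Suppose first that $h$ is finite. Put $s=1/(h+1)$, so that $1/e\le(1-s)^h\le1/2$. Writing $T_\#$ for the push-forward of measures, let

$$\pi=s\sum_{i\ge0}(1-s)^i\,T^i_\#\lambda,\qquad\text{so that}\qquad\pi=s\lambda+(1-s)T_\#\pi.\tag{3.3}$$

This discounted occupation measure is the implicit viscosity approximation for $T_\#$ with anchor $\lambda$.

If $w\in K_n$ and $i\le n$, then $w=T^iu$ for some $u\in K$. Hence $T^i$ maps some point of $Z$ into the closed ball $\bar B(w,\rho)$. Also, $T^i_\#\lambda$ is supported on $K_n$ for $i\ge n$. Consequently,

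$$\pi(\bar B(w,\rho))\ge\frac{1-(1-s)^{n+1}}{N}\quad(w\in K_n),\qquad\pi(K\setminus K_n)\le1-(1-s)^n.\tag{3.4}$$

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $4qr^2$. Lemma 2.4 gives a probability measure $\nu$ on a set $\Sigma_h$ of the stated size such that $\nu(p)=\pi(p)$ and $\nu(p\circ T)=\pi(p\circ T)$ for all $p\in\mathcal P$.

Suppose that $p_0,p_1,\dots\in\mathcal P$ satisfy $p_{i+1}\circ T\ge p_i$ on $\Sigma_h$. Then

$$\pi(p_{i+1})=s\lambda(p_{i+1})+(1-s)\nu(p_{i+1}\circ T)\ge s\lambda(p_{i+1})+(1-s)\pi(p_i),$$

and therefore

$$\pi(p_m)\ge(1-s)^m\pi(p_0)+\big(1-(1-s)^m\big)\inf_i\lambda(p_i).\tag{3.5}$$

Put $\phi(z,y)=1-\|z-y\|^2/2$ and $\ell(u)=-\log(1-u/2)$. Then $\phi(z,y)=e^{-\ell(\|z-y\|^2)}$ on $K\times K$, and $1/2\le\ell'\le1$ on $[0,1]$. With $q_0=\lceil\log N\rceil\in[2,q]$, define two families in $\mathcal P$ by

$$G_{w,y}=\phi(\cdot,w)^{qr^2}\phi(\cdot,y)^{qr},\qquad Q_y=\phi(\cdot,y)^{q_0r^2}.\tag{3.6}$$

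Let $\{y_k\}$ be $\Sigma_h$-compatible. By (3.1) and the nonexpansiveness of $T$, inequality (3.5) applies to $p_i=G_{T^iw,\,y_{k+i}}$ and to $p_i=Q_{y_i}$.

To prove (R1), take any $w,y,z\in K$ and put $\sigma=\|z-w\|$. By (2.1),

$$\tfrac12r^2\sigma^2-2r\sigma\le-\tfrac1q\log G_{w,y}(z)-r\,\ell(\|w-y\|^2)\le r^2\sigma^2+2r\sigma.\tag{3.7}$$

The left side is always at least $-2$. The right side is at most $3$ when $\sigma\le\rho$.

Now let $m,n,w$ be as in (R1). Since

$$1-(1-s)^{n+1}\ge\frac{s(\min\{n,h\}+1)}{e}\ge\frac1{eM^2},$$

we have $\pi(\bar B(w,\rho))\ge1/(eNM^2)$. Put $u=\|y_k-w\|^2$ and $u'=\|y_{k+m}-T^mw\|^2$. From (3.5) and (3.7),

$$e^{2q-qr\ell(u')}\ge\pi(G_{T^mw,\,y_{k+m}})\ge\frac{\pi(G_{w,y_k})}{e}\ge\frac{e^{-3q-qr\ell(u)}}{e^2NM^2}\ge e^{-4q-qr\ell(u)}.\tag{3.8}$$

Thus $\ell(u')\le\ell(u)+6\rho$, which gives (3.2).

To prove (R2), put $\theta=e^{-2q_0}$ and note that $\theta/4\ge1/(30N^2)$. Every $y\in K$ is within $\rho$ of $Z$, so $\lambda(Q_y)\ge e^{-q_0}/N\ge\theta$. For $k\ge h\ge30N^2n$, inequalities (3.5) and (3.4) give

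$$\frac\theta2\le\pi(Q_{y_k})\le sn+\exp\Big(-\tfrac12q_0r^2\operatorname{dist}(y_k,K_n)^2\Big).$$

Since $sn\le\theta/4$, we obtain $r^2\operatorname{dist}(y_k,K_n)^2\le4+(2\log4)/q_0\le9$.

Finally, for $h=\infty$, let $\pi$ be a weak cluster point of the measures (3.3) as $s\to0$. It is $T$-invariant, and $\pi(\bar B(w,\rho))\ge1/N$ for $w\in K_\infty$, because the balls are closed. Choose $\Sigma_\infty$ by Lemma 2.4 as before. Then (3.5) holds with $s=0$, and (3.8) holds for all $m$. □

Given $\varepsilon\in(0,1)$, we now fix the parameters

$$\delta=\frac{\varepsilon^2}{29\Lambda},\qquad J=\Big\lceil\frac{16\Lambda}{\delta}\Big\rceil,\qquad r=28J^2,\qquad M=30N^{J+2}.\tag{3.9}$$

They depend only on $d$ and $\varepsilon$. We put $\omega=28\rho=J^{-2}$ and note that $\Lambda\sqrt\omega<\delta$ and $2\rho\le\delta$.

An orbit may move slightly on each of arbitrarily many time scales, so errors on the unsampled scales cannot simply be added. The main point of the next proof is that these errors are of second order.

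**Proposition 3.2.** *Let the parameters be given by (3.9), and let $x\in K$. There is a set $\mathcal H\subset\{1,2,\dots,\infty\}$ with $|\mathcal H|\le2J+1$ such that every sequence $\{y_k\}\subset K$ which is $h$-regular for all $h\in\mathcal H$ satisfies*

$$\|y_k-T^kx\|^2\le\|y_0-x\|^2+\varepsilon^2,\quad\forall k\ge0.\tag{3.10}$$

*Proof.* Put $x_k=T^kx$ and $n_i=M^i$, and let $O_i$ be the closure of $\{x_k:k\ge n_i\}$. Then $T(O_i)\subset O_i\subset K_{n_i}$. In particular, $\operatorname{dist}(x_k,O_i)$ is nonincreasing in $k$.

*Step 1. Choice of scales.* Put $i_0=0$. Given $i_g$, let $i_{g+1}$ be the least $j>i_g$ with $\operatorname{dist}(x_{n_{i_g}},O_j)>\delta$, if there is one. We call the indices $i_g$ *marked*.

Suppose that $i_0,\dots,i_G$ exist. By Lemma 2.5, for each $g\le G$ all points of $O_{i_g+1}$ have a common return time $m_g\in[n_{i_g},Nn_{i_g}]$. If $g<g'<g''$, then $m_g<m_{g'}$ are return times of $w=x_{m_{g''}}$. Lemma 2.5(c) and (2.1) then give

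$$\|x_{m_{g'}}-w\|^2\le\|x_{m_g}-w\|^2+4\rho.$$

Moreover, for $g+2\le G$ we have $m_g\le n_{i_{g+1}}$, and so

$$\|x_{m_g}-x_{m_{g+2}}\|\ge\operatorname{dist}(x_{m_g},O_{i_{g+2}})\ge\operatorname{dist}(x_{n_{i_{g+1}}},O_{i_{g+2}})>\delta.$$

Lemma 2.6, applied to $x_{m_0},x_{m_2},\dots$, yields $\lfloor G/2\rfloor\delta\le\Lambda$. Hence there are at most $2\Lambda/\delta+2$ marked indices.

Let $0=j_0<j_1<\dots<j_l$ be the integers $j\ge0$ for which one of $j,j+1,j+2,j+3$ is marked. Then $l+1\le J$, and $j_l$ is the last marked index. Define

$$\mathcal H=\{n_{j_b},\,n_{j_b+1}:0\le b\le l\}\cup\{\infty\}.$$

From now on, $\{y_k\}$ is $h$-regular for all $h\in\mathcal H$. By (R1) with $h=n_{j_b+1}$,

$$\text{(3.2) holds for }m\le n_{j_b+1}\text{ and }w\in K_{n_{j_b-1}},\tag{3.11}$$

where we set $n_{-1}=0$.

*Step 2. Choice of observation times.* We choose times $p_b\in[n_{j_b},N^Jn_{j_b}]$ in the order $b=l,l-1,\dots,0$. Once $p_c$ has been chosen, with $c\ge1$, property (R2) with $h=n_{j_c}$ provides a point

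$$w_c\in K_{N^Jn_{j_c-1}},\qquad\|w_c-y_{p_c}\|\le3\rho.\tag{3.12}$$

To choose $p_b$, consider the set

$$E_b=O_{j_b+1}\cup\{w_c:c>b\}\subset K_{N^Jn_{j_b}}.$$

Apply Lemma 2.5(a) to the at most $J$ points $x_{n_{j_b+1}}$ and $w_c$, $c>b$. By Lemma 2.5(b), the resulting $p_b$ is a return time of every point of $E_b$. The sets $E_b$ decrease with $b$, and $p_b<n_{j_b+1}$, so the times $p_b$ increase.

Write $u_b=x_{p_b}$ and $v_b=y_{p_b}$. For $a<b$ and $w\in E_b$, Lemma 2.5(c) gives

$$\|T^{p_b-p_a}w-w\|\le2\rho.\tag{3.13}$$

Using nonexpansiveness for $\{u_b\}$ and (3.11) for $\{v_b\}$, we get

$$\|u_b-w\|^2\le\|u_a-w\|^2+4\rho,\qquad\|v_b-w\|^2\le\|v_a-w\|^2+16\rho.$$

For $c>b$, both $u_c$ and $w_c$ lie in $E_b$. By (3.12) and (2.1), it follows that, for $a<b<c$ and $w\in\{u_c,v_c\}$,

$$\|u_b-w\|^2\le\|u_a-w\|^2+\omega,\qquad\|v_b-w\|^2\le\|v_a-w\|^2+\omega.\tag{3.14}$$

In particular, Lemma 2.6 applies to $\{v_b\}$ and gives

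$$\sum_{b=1}^l\|v_b-v_{b-1}\|\le\Lambda+J\Lambda\sqrt\omega=2\Lambda.\tag{3.15}$$

*Step 3. The error at the observation times.* Put $D_b=\|u_b-v_b\|^2$. By (3.11) with $b=0$ and $w=x$,

$$\|y_k-x_k\|^2\le\|y_0-x\|^2+12\rho,\quad0\le k\le p_0.\tag{3.16}$$

If $j_b=j_{b-1}+1$, then (3.11) applies to $w=u_{b-1}$, and

$$\|y_k-x_k\|^2\le D_{b-1}+12\rho,\quad p_{b-1}\le k\le p_b.\tag{3.17}$$

Suppose instead that $j_b>j_{b-1}+1$. By the definition of the indices $j_b$, no index in $(j_{b-1},j_b+2]$ is marked, while $j_b+3$ is marked. Hence $b<l$ and $j_{b+1}=j_b+1$. The absence of marks gives a point

$$\bar w\in O_{j_b+2}\subset E_{b+1},\qquad\|\bar w-u_{b-1}\|\le\delta.\tag{3.18}$$

Applying (3.13) to $\bar w$, we find that $\|u_b-u_{b-1}\|$ and $\|u_{b+1}-u_{b-1}\|$ are both at most $2\delta+2\rho\le3\delta$.

Consider the affine functions

$$\psi(w)=\|u_b-w\|^2-\|u_{b-1}-w\|^2,\qquad\chi(w)=\|v_b-w\|^2-\|v_{b-1}-w\|^2.$$

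Their Lipschitz constants are $2\|u_b-u_{b-1}\|$ and $2\|v_b-v_{b-1}\|$. By (3.14), $\psi(v_{b+1})\le\omega$ and $\chi(u_{b+1})\le\omega$. Therefore

$$D_b-D_{b-1}=\psi(v_b)+\chi(u_{b-1})\le2\omega+6\delta\big(\|v_{b+1}-v_b\|+\|v_b-v_{b-1}\|\big).\tag{3.19}$$

Summing (3.16), (3.17), and (3.19), and using (3.15), we obtain

$$D_b\le\|y_0-x\|^2+12\rho+2l\omega+24\Lambda\delta,\quad0\le b\le l.\tag{3.20}$$

*Step 4. The remaining times.* Let $p_{b-1}\le k\le p_b$ with $j_b>j_{b-1}+1$. The point $T^{k-p_{b-1}}\bar w$, with $\bar w$ from (3.18), is within $\delta$ of $x_k$. Hence (3.11) and (2.1) give

$$\|y_k-x_k\|^2\le D_{b-1}+12\rho+4\delta.$$

Next let $k\ge p_l$. Since $j_l$ is the last marked index, $\operatorname{dist}(u_l,O_j)\le\delta$ for every $j$. By compactness, some point of $\bigcap_jO_j\subset K_\infty$ is within $\delta$ of $u_l$. So $\infty$-regularity gives the same estimate with $D_l$ in place of $D_{b-1}$.

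Together with (3.16), (3.17), and (3.20), this shows that, for every $k$,

$$\|y_k-x_k\|^2-\|y_0-x\|^2\le2J\omega+(24\Lambda+4)\delta\le29\Lambda\delta=\varepsilon^2.\qquad\square$$

We can now prove the main result.

**Theorem 3.3.** *Let $K\subset\mathbb R^d$ be nonempty and compact with $\operatorname{diam}K\le1$, let $T:K\to K$ be nonexpansive, and let $\varepsilon\in(0,1)$. There is a set $\Sigma\subset K$ with $|\Sigma|\le c_d\,\varepsilon^{-14d}$ such that every $\Sigma$-compatible sequence $\{y_n\}\subset K$ satisfies*

$$\|y_n-T^ny_0\|\le\varepsilon,\quad\forall n\ge0.\tag{3.21}$$

*Proof.* Choose an $(\varepsilon/3)$-net of $K$ with at most $c_d\varepsilon^{-d}$ points. For each point $x$ of the net, apply Proposition 3.2 with $\varepsilon/3$. Let $\Sigma$ be the union of the sets $\Sigma_h$ of Proposition 3.1 over all the resulting $h$.

Given a $\Sigma$-compatible sequence, take a net point $x$ within $\varepsilon/3$ of $y_0$. Then $\|y_n-T^nx\|\le\sqrt2\,\varepsilon/3$ and $\|T^nx-T^ny_0\|\le\varepsilon/3$, which proves (3.21).

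By (3.9), we have $J\le c_d\varepsilon^{-2}$ and $qr^2\le c_dJ^5\log J\le c_d\varepsilon^{-11}$. Hence

$$|\Sigma|\le c_d\,\varepsilon^{-d}\,\varepsilon^{-2}\,\varepsilon^{-11d}\le c_d\,\varepsilon^{-14d}.\qquad\square$$

**Corollary 3.4.** *With $K,T,\varepsilon,\Sigma$ as in Theorem 3.3, let $T_1,T_2,\dots:K\to K$ be nonexpansive mappings which agree with $T$ on $\Sigma$. Then*

$$\|T_n\cdots T_1x-T^nx\|\le\varepsilon,\quad\forall x\in K,\ \forall n\ge1.$$

*In particular, $\Sigma$ solves the FDP (1.4).*

*Proof.* The sequence $y_0=x$, $y_n=T_ny_{n-1}$ is $\Sigma$-compatible. □

*Remark 3.5.* The exponent in Theorem 3.3 is optimal up to a constant factor. Let $K$ be the ball of radius $1/2$ about the origin, let $T=0$, and let $\varepsilon<1/2$. For a unit vector $v$, the mapping $T'x=\min\{\operatorname{dist}(x,\Sigma),1/2\}\,v$ is nonexpansive and agrees with $T$ on $\Sigma$. Thus (1.4), already for $n=1$, forces $\Sigma$ to be an $\varepsilon$-net, and $|\Sigma|\ge(2\varepsilon)^{-d}$. The same example excludes a finite $\Sigma$ for the ball of an infinite-dimensional Hilbert space.

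We next pass to continuous time.

**Theorem 3.6.** *Let $B$ be a maximal monotone operator on $\mathbb R^d$ such that $K=\overline{\operatorname{dom}B}$ has diameter at most one, and let $\varepsilon\in(0,1)$. There is a subset $\Gamma$ of the graph of $B$, with $|\Gamma|\le c_d\varepsilon^{-14d}$, such that*

$$\|U_{B'}(\sigma)x-U_B(\sigma)x\|\le\varepsilon,\quad\forall x\in K,\ \forall\sigma\ge0,$$

*for every maximal monotone $B'$ whose graph contains $\Gamma$ and which satisfies $\overline{\operatorname{dom}B'}=K$.*

*Proof.* Use the parameters (3.9) for $\varepsilon/4$, and take $Z\subset\operatorname{dom}B$. Fix $x\in\operatorname{dom}B$. Multiplying both operators by a positive constant only rescales time. We may therefore assume that $Bz$ contains a vector of norm at most $\rho/2$ for each $z\in Z\cup\{x\}$. We put such a pair $(x,x^*)$ into $\Gamma$. Set $T=U_B(1)$, and let $\mathcal H$ be given by Proposition 3.2.

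Let $h\in\mathcal H$ be finite. Put $s=1/(h+1)$, and define $\alpha$ by $e^{-\alpha}=1-s$. Let $\hat\pi$ be the law of

$$\Big(U_B(\sigma)z,\ -\tfrac{d}{d\sigma}U_B(\sigma)z\Big),$$

where $z$ has law $\lambda$ and $\sigma$ is an independent exponential variable of rate $\alpha$. This measure is carried by the compact set $\{(z,z^*):z^*\in Bz,\ \|z^*\|\le1\}$. Let $\pi$ be its first marginal.

The measure $\pi$ satisfies (3.4). Indeed, let $w=T^nu$. For $\sigma\le n$, the point $w$ lies in $U_B(\sigma)K$, so $U_B(\sigma)$ maps a point of $Z$ into $\bar B(w,\rho)$. For $n\le\sigma\le n+1$, the same holds for a point of $Z$ within $\rho/2$ of $u$, by the bound on its speed. The second estimate in (3.4) holds because $U_B(\sigma)K\subset K_n$ for $\sigma\ge n$.

Integration by parts gives

$$\int\langle\nabla p(z),z^*\rangle\,d\hat\pi=\alpha\big(\lambda(p)-\pi(p)\big),\quad\forall p\in\mathcal P.\tag{3.22}$$

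Apply Lemma 2.4 to $\hat\pi$ and the functions $p(z)$ and $\langle\nabla p(z),z^*\rangle$, with $p$ in a basis of $\mathcal P$. Add the support of the resulting measure $\nu$ to $\Gamma$.

Let $B'$ be as in the statement and put $y(\sigma)=U_{B'}(\sigma)x$. For $(z,z^*)\in\Gamma$ and almost every $\sigma$, monotonicity of $B'$ gives

$$\partial_\sigma\phi(z,y(\sigma))-\langle\nabla_z\phi(z,y(\sigma)),z^*\rangle=\langle z-y(\sigma),\,z^*+\dot y(\sigma)\rangle\ge0.$$

The same holds with $w(\sigma)=U_B(\sigma)w$ in place of $y(\sigma)$, for $w\in\operatorname{dom}B$. Let $p_\sigma$ be either $G_{w(\sigma),\,y(k+\sigma)}$ or $Q_{y(\sigma)}$. The product rule gives $\partial_\sigma p_\sigma(z)\ge\langle\nabla p_\sigma(z),z^*\rangle$ on $\Gamma$. Integrating against $\nu$ and using (3.22), we get

$$\frac{d}{d\sigma}\pi(p_\sigma)\ge\alpha\big(\lambda(p_\sigma)-\pi(p_\sigma)\big).$$

With $y_k=y(k)$ and $\theta=e^{-2q_0}$, this yields

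$$\pi(G_{T^mw,\,y_{k+m}})\ge(1-s)^m\pi(G_{w,y_k}),\qquad\pi(Q_{y_k})\ge\big(1-(1-s)^k\big)\theta.$$

The first inequality extends to all $w\in K$ by continuity. These two inequalities and (3.4) are the only properties of $\pi$ used to derive (R1) and (R2) in Proposition 3.1. Hence $\{y_k\}$ is $h$-regular.

For $h=\infty$, use a weak cluster point of $\hat\pi$ as $\alpha\to0$. It satisfies (3.22) with $\alpha=0$, and its first marginal gives mass at least $1/N$ to $\bar B(w,\rho)$ for $w\in K_\infty$. The same construction then gives $\infty$-regularity.

By Proposition 3.2, $\|y(k)-U_B(k)x\|\le\varepsilon/4$ at integer times. Both trajectories have speed at most $\rho/2$, so they stay within $\varepsilon/2$ of each other at all times. Finally, let $x$ run through an $(\varepsilon/4)$-net of $K$ contained in $\operatorname{dom}B$, and take the union of the samples. Nonexpansiveness of both semigroups gives the assertion, and the count is that of Theorem 3.3. □

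**Corollary 3.7.** *Let $C\subset\mathbb R^d$ be nonempty, compact, and convex, with $\operatorname{diam}C\le1$ and normal cone $N_C$. For every convex $g:\mathbb R^d\to\mathbb R$ and every $\varepsilon\in(0,1)$, there is a maximum $\tilde g$ of at most $c_d\varepsilon^{-14d}$ affine functions such that the solutions of*

$$-\dot x\in\partial g(x)+N_C(x),\qquad-\dot y\in\partial\tilde g(y)+N_C(y),\qquad x(0)=y(0)\in C,$$

*satisfy $\|x(\sigma)-y(\sigma)\|\le\varepsilon$ for all $\sigma\ge0$.*

*Proof.* Apply Theorem 3.6 to $B=\partial g+N_C$. Write the elements of $\Gamma$ as $(z_i,\xi_i+\zeta_i)$, with $\xi_i\in\partial g(z_i)$ and $\zeta_i\in N_C(z_i)$. Put $\tilde g=\max_i\{g(z_i)+\langle\xi_i,\cdot-z_i\rangle\}$. Then $\tilde g(z_i)=g(z_i)$ and $\xi_i\in\partial\tilde g(z_i)$, so the graph of $\partial\tilde g+N_C$ contains $\Gamma$. □

We now return to the hybrid steepest descent viscosity method. In the next theorem, the sample is chosen before the upper levels and the parameter sequences.

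**Theorem 3.8.** *Let $C\subset\mathbb R^d$ be nonempty, compact, and convex with $\operatorname{diam}C\le1$, and let $T:C\to C$ be nonexpansive. Let $\varepsilon\in(0,1)$, $a\in(0,1]$, and $\beta\ge1$. There is a set $\Sigma\subset C$ with*

$$|\Sigma|\le c_d\big(\beta^4a^{-4}\varepsilon^{-6}\big)^{14d}$$

*and the following property. Let $V,F,f,\mu,\gamma$ be any data as in Section 1, and let $s_n,t_n\in[0,1]$, such that*

$$\sup_{x,y\in C}\|\gamma f(x)-\mu F(y)\|\le\beta,\qquad(\tau-\gamma L)s_n\ge a(s_n+t_n),\quad\forall n\ge0.\tag{3.23}$$

*Let $T':C\to C$ be nonexpansive with $T'=T$ on $\Sigma$. If $\{x_n\}$ and $\{y_n\}$ are generated by (1.3) with $T$ and $T'$, respectively, from the same point of $C$, then $\|x_n-y_n\|\le\varepsilon$ for all $n\ge0$.*

*Proof.* In this proof, put

$$\delta=\Big(\frac{a\varepsilon^2}{136\beta}\Big)^2,\qquad\varepsilon_0=\frac{a^2\varepsilon^2\delta}{36\beta^2},$$

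so that $\varepsilon_0\le\delta\le\varepsilon/10$. Take $\Sigma$ from Theorem 3.3 with accuracy $\varepsilon_0$. Then $\|T^nx-T'^{\,n}x\|\le\varepsilon_0$ for all $n$ and $x$.

Write $b_n=s_n+t_n$, $z_n=Tx_n$, and $z_n'=T'y_n$, and put $D_n=\|x_n-y_n\|$ and $R_n=\|z_n-z_n'\|$. Write the two arguments of $P_C$ in (1.3) as $z_n+e_n$ and $z_n'+e_n'$. Then $\|e_n\|,\|e_n'\|\le\beta b_n$. By Lemma 2.2,

$$\|z_n+e_n-z_n'-e_n'\|\le s_n\gamma LD_n+(1-s_n\tau)\big(t_nD_n+(1-t_n)R_n\big).$$

By (3.23), the right side is at most $(1-ab_n)\max\{D_n,R_n\}$. It is also at most $(1-ab_n)R_n+b_n(D_n-R_n)_+$. Since $R_n\le\min\{1,D_n+\varepsilon_0\}$, we obtain

$$D_{n+1}\le(1-ab_n)(D_n+\varepsilon_0),\tag{3.24}$$

$$\langle e_n-e_n',\,z_n-z_n'\rangle\le b_n\big((D_n-R_n)_+-aR_n^2\big).\tag{3.25}$$

Suppose that $m$ is the first index with $D_m>\varepsilon$. Let $l\le m$ be the least index for which $b:=\sum_{l\le n<m}b_n$ satisfies $\beta b\le\delta$. For $l\le i\le m$, the points $x_m$ and $y_m$ are within $\beta b$ of $T^{m-i}x_i$ and $T'^{\,m-i}y_i$, respectively. Hence

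$$\varepsilon<D_m\le D_i+\varepsilon_0+2\beta b\le D_i+3\delta.\tag{3.26}$$

As $D_0=0$, we have $l\ge1$. For $l\le n<m$, we also have $D_n\le\varepsilon$ and $R_n\ge D_{n+1}-2\delta\ge\varepsilon-5\delta$.

We claim that

$$b<\frac{8\varepsilon_0}{a\varepsilon}.\tag{3.27}$$

This is clear if $l=m$. Otherwise, let $c=(x_l+y_l)/2$ and set

$$\xi_n=x_n-T^{n-l}c,\quad\xi_n'=y_n-T'^{\,n-l}c,\quad\zeta_n=z_n-T^{n+1-l}c,\quad\zeta_n'=z_n'-T'^{\,n+1-l}c.$$

For $l\le n<m$, we have $\|\zeta_n\|\le\|\xi_n\|$ and $\|\xi_{n+1}\|\le\|\zeta_n+e_n\|$, so $\|\zeta_n\|\le\varepsilon/2+\delta$. The same holds for the primed vectors. Moreover, $\zeta_n-\zeta_n'$ is within $\delta$ of $z_n-z_n'$. By the parallelogram law,

$$\|\zeta_n+\zeta_n'\|^2\le(\varepsilon+2\delta)^2-(\varepsilon-6\delta)^2\le16\delta.$$

Put $\Phi_n=\|\xi_n\|^2+\|\xi_n'\|^2$. Using (3.25), we get

$$\begin{aligned}\Phi_{n+1}-\Phi_n&\le\langle e_n+e_n',\zeta_n+\zeta_n'\rangle+\langle e_n-e_n',\zeta_n-\zeta_n'\rangle+2\beta^2b_n^2\\&\le b_n\Big(8\beta\sqrt\delta+4\beta\delta+5\delta-\frac{a\varepsilon^2}4\Big)\le-\frac{a\varepsilon^2}{8}\,b_n.\end{aligned}$$

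Since $\Phi_l\le\varepsilon^2/2$, it follows that $\|\xi_m-\xi_m'\|^2\le2\Phi_m\le\varepsilon^2(1-ab/4)$. Thus $\varepsilon<D_m\le\varepsilon(1-ab/8)+\varepsilon_0$, which proves (3.27).

By (3.27), $\beta b\le\delta/2$. The minimality of $l$ then gives $b_{l-1}>\delta/(2\beta)$. Applying (3.24) at $n=l-1$ and (3.26) at $i=l$, we conclude that

$$D_m\le\varepsilon-\frac{a\varepsilon\delta}{2\beta}+2\varepsilon_0+2\beta b\le\varepsilon-\frac{a\varepsilon\delta}{2\beta}+\frac{18\beta\varepsilon_0}{a\varepsilon}=\varepsilon.$$

This contradicts the choice of $m$. □

The second condition in (3.23) bounds $t_n$ by a multiple of $s_n$. It cannot be omitted, even for affine data satisfying (A).

*Example 3.9.* Let $C=[0,1]^2$ (the diameter can be normalized by scaling). Let $T(u,v)=(u,0)$, $V(u,v)=(u,1)$, $F=I$, $\mu=1$, and $f=0$. Then $S=[0,1]\times\{0\}$ and $\mathrm{Fix}(tV+(1-t)T)=[0,1]\times\{t\}$, so (A) holds. Every run of (1.3) from the origin has first coordinate zero.

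Let $\Sigma\subset C$ be any finite set. Choose $\delta\in(0,1/2)$ such that every positive second coordinate of a point of $\Sigma$ exceeds $2\delta$. Put $w=(1,\delta)$ and $w'=w+\theta(-\delta,1)$, where $0<\theta\le\delta/4$.

If $z\in\Sigma\setminus S$, then $\|w-Tz\|<\|w-z\|$, so $\|w-Tz\|\le\|w'-z\|$ for small $\theta$. If $z=(u,0)$, then $\langle w-z,w'-w\rangle=\theta\delta u\ge0$, so $\|w-z\|\le\|w'-z\|$. By Lemma 2.1, there is a nonexpansive $T':C\to C$ with $T'=T$ on $\Sigma$ and $T'w=T'w'=w$.

A fixed point $(u,v)$ of $T'$ is at least as close to $w$ as to $w'$, which gives $\delta(1-u)+v-\delta\le\theta$. The solutions of (1.1) for $T'$ maximize $v$ over $\mathrm{Fix}(T')$. They therefore satisfy $v\ge\delta$, and hence $u\ge3/4$.

Let $x'_{s,t}$ be the limit of (1.3) for $T'$ with constant parameters. Its cluster points as $s\to0$ lie in $\mathrm{Fix}(tV+(1-t)T')$. Their cluster points as $t\to0$ solve (1.1) for $T'$, by [1, Corollary 3.2(a)]. So $x'_{s,t}$ has first coordinate greater than $1/2$ for some $s,t$. For these parameters, the runs with $T$ and $T'$ are eventually more than $1/2$ apart.

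*Remark 3.10.* Our results compare with earlier work in the following ways.

(a) The trajectory approximations in [7] and [8, Proposition 3.3] hold on bounded time intervals, for perturbations that are merely small. Theorems 3.3 and 3.6 hold on the whole time axis. In exchange, they require finite dimension and exact agreement on an adapted finite set.

(b) No stability condition on fixed point sets, such as (A) or that of [8, Theorem 3.4], is assumed. Since the estimates are uniform in time, they pass to the limits of the iterates and of their Cesàro means whenever these exist.

(c) Classical polyhedral approximation [17] is static. A uniform error $\delta$ between two convex functions gives an error bound of order $\sqrt{\delta\sigma}$ between their flows at time $\sigma$. The number of pieces in Corollary 3.7 is bounded independently of time and of the Lipschitz constant of $g$.

(d) Theorem 3.8 and Example 3.9 separate the two regimes studied in [1]. When $t/s$ is bounded, as in [1, Theorem 3.5], finitely many values of $T$ control all runs to a given accuracy. In the regime of [1, Theorem 3.3], no finite set of values does so in general.

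(e) Theorem 3.3 is an existence result. The construction of $\Sigma$ uses entire orbits of $T$, and we do not claim that $\Sigma$ can be located with few evaluations. The best exponent lies between $d$ and $14d$, and we have not determined it.
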